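# MARKOV DECISION PROGRAMMING – THE COMPLEXITY OF THE MOMENT OPTIMAL PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding a policy which is optimal for all moments in a finite first-passage model with rational data. If factoring products of two $l$-bit primes requires circuits of size $2^{l^\epsilon}$, then quasi-polynomially many moments suffice, and such a policy can be found in quasi-polynomial time. The same conditional bound on the number of moments holds in the discounted model.

With no hardness assumption, a moment optimal first-passage policy can be found by polynomially many exact arithmetic operations, and finding one is at least as hard as testing whether a symbolic determinant vanishes. Polynomially many moments suffice if and only if a cyclotomic identity test is correct. For real data, a bound polynomial in the number of states would separate the permanent from the determinant.

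## 1. Introduction

Jaquette [10] ranked the policies of a discounted Markov decision process lexicographically by the signed moments of the return. Liu and Liu [16] developed this criterion for the first-passage model. For each $k$ they compute the sets $A_k^*(i)$ of actions which are optimal for the first $k$ moments. A policy optimal for all moments must be taken from the infinite intersection of these sets, and no stopping rule is given. In the analogous hierarchy for small interest rates, one may stop after about as many levels as there are states (Miller and Veinott [18]). The two-moment problem is solved in polynomial time in [19]. For the connection with exponential utility see Bäuerle, Pitera and Stettner [3]. We know of no published result on the complexity of the problem with all moments.

Our subjects are the *depth* of a finite model, that is, the level at which the sets $A_k^*(i)$ stop shrinking, and the cost of finding a moment optimal policy. For a model written in $L$ bits, the elementary bound on the depth is exponential.

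Section 2 shows that a very deep model would yield a small circuit for factoring integers. This gives the main result, Theorem 2.4: under the factoring Assumption B below, the depth of every rational model, first-passage or discounted, is at most $\exp((\log L)^{O(1)})$.

Section 3 goes in the opposite direction and needs no hardness assumption. By Theorem 3.1, symbolic determinant identity testing reduces to finding a moment optimal policy. By Theorem 3.2, the depth of rational first-passage models is polynomial in $L$ exactly when an identity test of the kind proposed by Agrawal [1] is correct. By Theorem 3.3, a bound polynomial in the number of states, for real data, would prove Valiant's permanent versus determinant conjecture over $\mathbb C$.

Section 4 gives two algorithms for rational first-passage models. The first takes deterministic quasi-polynomial time under Assumption B. The second is unconditional and uses polynomially many exact arithmetic operations.

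We do not decide whether the depth is polynomial, and the main bound is conditional. Corollary 4.2 explains the need for a hypothesis: even a subexponential bound implies circuit lower bounds.

Several ideas come from earlier work. Bombieri and Vaaler [4] showed that small integer polynomials with a high zero at 1 vanish at other roots of unity. Factoring from a cheaply computed integer with many prime divisors appears in Lipton [15] and Cheng [6]. Identity testing was used to compare reward distributions in [12]; our reduction goes the other way. Deriving hardness of the permanent from bounds on roots follows Bürgisser [5] and Koiran [13], but our proof needs neither a restriction on constants nor the Riemann hypothesis. For sums of products of sparse polynomials, Hrubeš [9] deduced a multiplicity bound from the real $\tau$-conjecture, a disproof of which has since appeared [8].

The model has state space $S=\{0,1,\dots,n\}$, a finite action set $A$, rewards $r(i,a)$ and transition probabilities $q(j|i,a)$. State 0 is absorbing and pays nothing. Put $S_0=S\setminus\{0\}$. We identify a decision rule $f:S\to A$ with the stationary policy which always uses it. First-passage models are always required to satisfy the following condition.

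**ASSUMPTION A.** For some $N$ and some $\alpha>0$, the state at time $N$ is 0 with probability at least $\alpha$, whatever the policy and the initial state.

Let $W$ be the total reward, and put $M_k(\pi,i)=(-1)^{k+1}E_\pi[W^k\mid X_0=i]$. A policy is *$k$-moment optimal* if, for each $i$, it maximizes $(M_1(\pi,i),\dots,M_k(\pi,i))$ lexicographically over all policies. These policies form the set $\Pi(k)$. The *moment optimal* policies form $\Pi(\infty)=\bigcap_k\Pi(k)$.

A model is *rational* if all its data are rational. Its *length* $L\ge2$ is the number of bits needed to list them. Multiplying the rewards by a positive constant does not change any $\Pi(k)$. So we may assume that the rewards are integers with $|r|\le2^L$. The probabilities have a common denominator $q_0\le2^L$.

Let $p,p'$ be independent, uniformly chosen primes not exceeding $2^l$. Let $\Gamma(l)$ be the least number of gates in a Boolean circuit which, given $pp'$, returns a prime factor with probability at least $1/4$. The following standard type of hypothesis is used only where it is named.

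**ASSUMPTION B.** For some $\epsilon\in(0,1/2]$ we have $\Gamma(l)\ge2^{l^\epsilon}$ for all large $l$.

A *program* is a directed graph with layers $0,\dots,h$, in which each edge leads to the next layer. Parallel edges are allowed. Layer 0 is a single source and layer $h$ is a single sink. Every edge has a label. The *value* of the program is the sum, over all paths from source to sink, of the product of the labels. Unless stated otherwise, the labels are monomials $cx^e$ with integers $c$ and $e\ge0$, and the *size* is the length of the description in binary. These are the powerful branching programs of König and Lohrey [14].

We use four known results.

**THEOREM 1.1** ([16, Section 2]). *Each $\Pi(k)$ is nonempty. Let $M_k^*(i)$ be the value of $M_k(\pi,i)$ on $\Pi(k)$. Put $M_0^*\equiv-1$, $A_0^*(i)=A$ and*
$$R_k(i,a)=\sum_{l<k}\binom kl(-r(i,a))^{k-l}\sum_{j\in S}q(j|i,a)M_l^*(j).$$
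*For $k\ge1$ we have $M_k^*(0)=0$ and*
$$M_k^*(i)=\max_{a\in A_{k-1}^*(i)}\Big\{R_k(i,a)+\sum_{j\in S}q(j|i,a)M_k^*(j)\Big\},\tag{1.1}$$
*and $A_k^*(i)$ is defined as the set of maximizers. Put $A_\infty^*(i)=\bigcap_kA_k^*(i)$. For $k\le\infty$, a policy belongs to $\Pi(k)$ if and only if, from every initial state, it almost surely uses only actions from the sets $A_k^*(i)$.*

Write $\omega(d)$ for the number of distinct primes dividing $d$.

**LEMMA 1.1** (Erdős [7]). *The proportion of primes $p\le2^m$ with $\omega(p-1)\le2\ln m$ tends to 1 as $m\to\infty$.*

**LEMMA 1.2** (Mahajan and Vinay [17]). *The determinant of a matrix of order $d$ is the value of a program whose labels are, up to sign, 1 or entries of the matrix. The graph depends only on $d$ and can be constructed in time polynomial in $d$.*

**LEMMA 1.3** (Valiant [21]). *Let $F(y,\eta)$ be an arithmetic formula over $\mathbb Q$ of size at most $t$, where $\eta$ consists of at most $t$ variables. The sum of $F(y,\eta)$ over all $0$–$1$ vectors $\eta$ is the permanent of a matrix of order $t^{O(1)}$ whose entries are rational numbers or variables from $y$.*

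## 2. The number of moments

**DEFINITION 2.1.** The *depth* $\kappa$ of a model is the least $k\ge0$ such that every $k$-moment optimal stationary policy is moment optimal. For $k=0$, every policy counts as $k$-moment optimal.

By Theorem 1.1, $\kappa$ is the least $k$ with $A_k^*=A_\infty^*$, and also the least $k$ with $\Pi(k)=\Pi(\infty)$.

Put $x=e^\theta$. The absorption time has a geometric tail, so for $\theta$ near 0 we may define
$$G_f(i)=E_f[x^{-W}\mid X_0=i]=-\sum_{k\ge0}M_k(f,i)\frac{\theta^k}{k!},$$
$$H_f(i,a)=x^{-r(i,a)}\sum_{j\in S}q(j|i,a)G_f(j)-G_f(i).$$
Conditioning on the first step gives $H_f(i,f(i))=0$.

**LEMMA 2.1.** *Let $f\in\Pi(\infty)$. Then $a\in A_k^*(i)$ if and only if $H_f(i,a)=O(\theta^{k+1})$. If $H_f(i,a)$ is not identically zero, its first nonzero Taylor coefficient is positive. Consequently $\kappa$ is the largest order at $\theta=0$ of a nonzero $H_f(i,a)$, or 0 if there is none.*

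**PROOF.** The constant term vanishes. For $k\ge1$, the coefficient of $\theta^k/k!$ is
$$M_k^*(i)-R_k(i,a)-\sum_{j\in S}q(j|i,a)M_k^*(j).$$
If $a\in A_{k-1}^*(i)$, this number is nonnegative by (1.1), and it is zero exactly when $a\in A_k^*(i)$. The lemma follows by induction on $k$. ∎

For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. Let $\mu_d(P)$ be the multiplicity in $P$ of the cyclotomic polynomial $\Phi_d$. Thus $\mu_1(P)$ is the multiplicity of the root 1.

**DEFINITION 2.2.** For an integer $s\ge2$, let $\mathcal P(s)$ consist of the nonzero $P\in\mathbb Z[x]$ such that $\deg P\le2^s$, $\|P\|_1\le2^s$, and $P$ can be computed from 1 and $x$ by at most $s$ additions, subtractions and multiplications. Put
$$\mu(s)=\max\{\mu_1(P):P\in\mathcal P(s)\}.$$

**THEOREM 2.1.** *Every first-passage model has $\kappa<2^{n+1}$. For an absolute constant $c$, every rational first-passage model has $\kappa\le\mu(L^c)$.*

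**PROOF.** With indices in $S_0$, put
$$Q_f=(q(j|i,f(i))),\qquad b_f=(q(0|i,f(i))),\qquad B_f=\operatorname{diag}(x^{r(i,f(i))})-Q_f.$$
Then $B_fG_f=b_f$, and $B_f$ is invertible at $x=1$ by Assumption A.

Fix $i\in S_0$ and $a\in A$. Let $u$ be the row vector with entries $u_j=x^{r(i,a)}\delta_{ij}-q(j|i,a)$. The Schur complement formula gives
$$x^{r(i,a)}H_f(i,a)\det B_f=\det\begin{pmatrix}B_f&b_f\\u&q(0|i,a)\end{pmatrix}.\tag{2.1}$$
So $H_f(i,a)$ and the right side have the same order at $\theta=0$. Each row involves only one power of $x$ besides constants. Hence the right side is a combination of at most $2^{n+1}$ exponentials in $\theta$. If it is nonzero, its order is less than $2^{n+1}$, by Vandermonde's determinant.

For rational data, multiply every row by $q_0x^{2^L}$. The determinant becomes a polynomial $P_{f,i,a}\in\mathbb Z[x]$ with
$$\deg P_{f,i,a}\le(n+1)2^{L+1},\qquad\|P_{f,i,a}\|_1\le(2q_0)^{n+1}.$$
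By Lemma 1.2 it is the value of a program of size $L^{O(1)}$. The labels can be computed by repeated doubling and squaring. So $P_{f,i,a}$ is zero or belongs to $\mathcal P(L^c)$. Both assertions now follow from Lemma 2.1. ∎

**EXAMPLE 2.1.** The number of states does not bound the depth. Let $m$ be even and $K=m^2-1$. Let $J$ be binomial with parameters $K$ and $1/2$, and write $J=a+mb$ with $0\le a,b<m$.

At the initial state, one action draws $a$ conditionally on $J$ being even, and the other draws it conditionally on $J$ being odd. The system enters a state which pays $-a$. It then draws $b$ from its conditional law given $a$, enters a state which pays $-mb$, and stops. There are $2m+1$ nonabsorbing states. Since $a$ determines the parity of $J$, the two transforms differ by $2^{1-K}(1-x)^K$. So $\kappa=m^2-1$.

In the *discounted model*, the reward at time $t$ is multiplied by $\beta^t$, where $0<\beta<1$, and Assumption A is dropped. A moment optimal stationary policy exists by [10]. We count $\beta$ among the data and keep Definition 2.1.

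**THEOREM 2.2.** *For an absolute constant $c$, every rational discounted model has $\kappa\le L^c(\mu(L^c)+1)$.*

**PROOF.** Let $f,g$ be decision rules and $i$ a state. Suppose that $w(\theta)=G_f(i)-G_g(i)$ has finite order $k$ at 0. It is enough to bound $k$. Indeed, take $f$ moment optimal; any $g$ whose moments agree with those of $f$ up to the bound will then have all the same moments.

Write $\beta=u/v$ in lowest terms and put $h=2|S|$. Stack $G_f$ and $G_g$ into a column $V(\theta)$ of length $h$. Conditioning on the first step gives $V(\theta)=J(\theta)V(\beta\theta)$. Here $J$ is block diagonal, and its entries have the form $e^{-\theta r}q$. For a constant row $\ell$ we have $w=\ell V$. Therefore
$$w(\beta^j\theta)=\ell_jV(\beta^h\theta),\qquad\ell_j=\ell J(\beta^j\theta)\cdots J(\beta^{h-1}\theta),\qquad0\le j\le h.$$

Put $y=e^{\theta/v^h}$ and $E=2^Lv^h$. Multiply all the rows $\ell_j$ by $(q_0y^E)^h$. Their entries become integer polynomials in $y$, of degree at most $2Eh$ and norm at most $2q_0^h$, computable in $L^{O(1)}$ operations.

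These $h+1$ rows have length $h$, so they are linearly dependent. By Cramer's rule there is a nontrivial dependence whose coefficients are zero or signed minors, the empty minor being 1. By Lemma 1.2 we obtain
$$\sum_{j=0}^hP_j(y)\,w(\beta^j\theta)=0,\tag{2.2}$$
where the $P_j$ are not all zero and the nonzero ones belong to $\mathcal P(s)$, with $s=L^c$.

Let $m\le\mu(s)$ be the least multiplicity at 1 of a nonzero $P_j$. The integers $\gamma_j=P_j^{(m)}(1)/m!$ are not all zero, and $|\gamma_j|\le2^{s(m+1)}$. The coefficient of $\theta^{m+k}$ in (2.2) gives
$$\sum_j\gamma_j(\beta^k)^j=0.$$
By the rational root theorem, $v^k$ divides the last nonzero $\gamma_j$. Since $v\ge2$, we have $k\le s(m+1)$. ∎

It remains to bound $\mu(s)$. The first step is a form of the phenomenon studied in [4].

**LEMMA 2.2.** *For $P\in\mathcal P(s)$ and $d\ge1$,*
$$\mu_1(P)+1\le(\mu_d(P)+1)\,d\,s^{\omega(d)}.$$

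**PROOF.** Let $p\nmid d$ be prime and let $u=p^e$, $e\ge1$. By induction on the number of prime factors, it suffices to show that
$$\mu_d+1\le(\mu_{du}+1)\,us.\tag{2.3}$$
Put $j=\mu_{du}$. We may suppose that $j<\mu_d$. The polynomial $P^{(j)}/j!$ has integer coefficients and norm at most $2^{s(j+1)}$. It equals $\Phi_d^{\mu_d-j}Y$ with $Y\in\mathbb Z[x]$, and it vanishes at no primitive $du$-th root of unity.

Let $\varphi$ be Euler's function. We have $\Phi_{du}\equiv\Phi_d^{\varphi(u)}\pmod p$. Evaluating at the roots of $\Phi_d$ shows that the resultant of $\Phi_d$ and $\Phi_{du}$, a nonzero integer, is divisible by $p^{\varphi(d)}$.

Now multiply the values of $P^{(j)}/j!$ over the primitive $du$-th roots of unity. The product of the values of $Y$ is a nonzero integer. Hence
$$p^{\varphi(d)(\mu_d-j)}\le2^{s(j+1)\varphi(d)\varphi(u)}.$$
So $\mu_d+1\le(j+1)(s\varphi(u)+1)\le(j+1)su$, which is (2.3). ∎

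**THEOREM 2.3.** *There are absolute constants $m_0$ and $C$ with the following property. If $m\ge m_0$ and $\mu(s)\ge2^ms^{2\ln m}$, then $\Gamma(l)\le Cs^3$ for some $l>m$.*

**PROOF.** Choose $P\in\mathcal P(s)$ with $\mu_1(P)=\mu(s)$. Put $a=2^{s+1}$ and $Z=aP(a)$. A nonzero integer root of $P$ divides its lowest nonzero coefficient, so $Z\ne0$. The integer $Z$ can be computed from 1 in at most $2s+2$ operations, and
$$\log_2|Z|\le2s+1+(s+1)2^s\le2^{3s}.\tag{2.4}$$

Let $p\le2^m$ be a prime with $\omega(p-1)\le2\ln m$. Every divisor $d$ of $p-1$ satisfies $ds^{\omega(d)}\le\mu_1(P)$, so $\Phi_d$ divides $P$ by Lemma 2.2. Therefore $x^{p-1}-1$ divides $P$ in $\mathbb Z[x]$. It follows that $a^p-a$ divides $Z$, and hence $p$ divides $Z$.

The integer $Z$ might be divisible by both factors of the number to be split. We avoid this by choosing the size of the primes. Let $\nu(l)$ be the number of primes up to $2^l$, and let $\rho(l)$ be the proportion of them which divide $Z$. If $m_0$ is large, Lemma 1.1 gives $\rho(m)>1/2$. By (2.4) and Chebyshev's bound $\nu(l)\ge2^{l-1}/l$, we have $\rho(l)\le1/2$ for every $l\ge8s$.

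Take the least $l>m$ with $\rho(l)\le1/2$. Then $l\le8s$. If $m_0$ is large, the prime number theorem gives $\nu(l)\le3\nu(l-1)$. So
$$\tfrac16<\tfrac13\rho(l-1)\le\rho(l)\le\tfrac12.$$
For independent random primes $p,p'\le2^l$, exactly one divides $Z$ with probability $2\rho(l)(1-\rho(l))>1/4$. In that case $\gcd(Z,pp')$ is a prime factor.

A circuit can perform the $2s+2$ operations modulo its input $pp'$ and then apply Euclid's algorithm. It needs $O(sl^2+l^3)=O(s^3)$ gates. ∎

**THEOREM 2.4.** *Consider rational models of length $L$, first-passage or discounted.*

1. *Suppose that $\Gamma(l)$ eventually exceeds every fixed power of $l$. Then, for each $\delta>0$, we have $\kappa\le2^{L^\delta}$ for all large $L$.*
2. *Under Assumption B there is a constant $C'$, independent of the model, such that*
$$\kappa\le\exp\big(C'(\log L)^{1/\epsilon}\big).$$

**PROOF.** In case (1) take $m=\lceil s^\gamma\rceil$, with any fixed $\gamma>0$. In case (2) take $m=\lceil(4\log_2s)^{1/\epsilon}\rceil$. In both cases, when $s$ is large,
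$$\Gamma(l)\ge s^4>Cs^3\qquad\text{for all }l>m.$$
Theorem 2.3 then gives $\log_2\mu(s)<m+2\ln m\log_2s$. The right side is $O(s^\gamma)$ in case (1) and $O((\log s)^{1/\epsilon})$ in case (2). Apply Theorems 2.1 and 2.2 with $s=L^c$, choosing $\gamma<\delta/c$ in case (1). Small values of $L$ in case (2) are covered by enlarging $C'$. ∎

## 3. The converse problem

We now turn polynomials into models. Call a first-passage model *simple* if it has two actions, $+$ and $-$, which differ only at state 1, and no nonabsorbing state can be visited twice. Write $G_+$ and $G_-$ for the transforms at state 1 under these actions.

**LEMMA 3.1.** *Let a program with real coefficients have $m$ edges and value $P$. There is a simple model with at most $2m+2$ nonabsorbing states in which $G_+-G_-$ is a positive constant multiple of $(x-1)P(x)$. If $P\ne0$, its depth is $\mu_1(P)+1$. If the coefficients are integers, the model is rational and can be constructed in polynomial time.*

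**PROOF.** Delete edges labelled zero. Write $c_ex^{d_e}$ for the label of the edge $e$, and put $C=1+\sum_e|c_e|$. The nonabsorbing states are 1, an extra state $*$, and the pairs $(e,\sigma)$ with $\sigma=\pm$.

To *leave a vertex $v$ with sign $\sigma$* means the following. For each edge $e$ out of $v$, move to $(e,\sigma\operatorname{sgn}c_e)$ with probability $|c_e|/C$. With the remaining probability move to 0.

- State 1 pays 0. Action $\sigma$ leaves the source with sign $\sigma$.
- State $(e,\sigma)$ pays $-d_e$. If the head of $e$ is not the sink, the system leaves that vertex with sign $\sigma$. Otherwise it moves to $*$ if $\sigma=+$, and to 0 if $\sigma=-$.
- State $*$ pays $-1$ and leads to 0.

The sequence of edges has the same law under both actions. Trajectories which miss the sink therefore cancel in $G_+-G_-$. A complete path with label product $cx^d$ has probability $|c|/C^h$, and it contributes $C^{-h}cx^d(x-1)$. So
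$$G_+-G_-=C^{-h}(x-1)P(x).$$
The assertion about the depth follows from Lemma 2.1. ∎

*Symbolic determinant identity testing* is the following problem: given a square matrix whose entries are integers or variables, decide whether its determinant is the zero polynomial.

**THEOREM 3.1.** *Symbolic determinant identity testing can be solved in deterministic polynomial time with an oracle which returns some moment optimal stationary policy of a given rational simple model.*

**PROOF.** The oracle may break ties arbitrarily, so it does not test for zero directly. However, by Lemmas 2.1 and 3.1, its answer for a program with value $P$ gives a valid weak inequality. The answer $+$ implies $P\le0$, and the answer $-$ implies $P\ge0$, on a right neighbourhood of 1.

Let the matrix have order $d$ and determinant $F(y_1,\dots,y_m)$. We choose integers $a_1,\dots,a_m$ in turn so that, if $F\ne0$, every specialization $F(a_1,\dots,a_j,y_{j+1},\dots,y_m)$ is nonzero.

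Suppose that $a_1,\dots,a_{j-1}$ have been chosen. For $a=0,\dots,d$, let $P_a(x)$ result from putting $y_j=a$ and $y_l=x^{(d+1)^l}$ for $l>j$. All individual degrees are at most $d$, so the second substitution sends distinct monomials to distinct monomials. Thus, if the current specialization is nonzero, some $P_a$ is nonzero.

Lemma 1.2 gives programs of polynomial size for the $P_a$, all with the same number of layers. Connecting them in series and in parallel gives programs for $P_a^2-P_b^2$. With $d$ oracle calls we find an $a$ for which $P_a^2$ is largest on a right neighbourhood of 1. Take this $a$ as $a_j$. If any $P_a$ is nonzero, the chosen one is nonzero.

At the end, $F\ne0$ if and only if the integer determinant $F(a_1,\dots,a_m)$ is nonzero. ∎

Starting from state 1 in Lemma 3.1, each nonabsorbing state can be visited at only one time $t$. Dividing its reward by $\beta^t$ shows that Theorem 3.1 also holds for discounted models, for each fixed rational $\beta$.

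**THEOREM 3.2.** *The following statements are equivalent.*

1. *For some constant $c$, every rational first-passage model has $\kappa\le L^c$.*
2. *For some constant $c$, whenever a program of size $s\ge2$ has a nonzero value $P$, there is a prime $p\le s^c$ with $P\not\equiv0\pmod{x^p-1}$.*

**PROOF.** (2) ⇒ (1). Take a nonzero polynomial $P=P_{f,i,a}$ from the proof of Theorem 2.1. It is the value of a program of size $L^{O(1)}$, and it lies in $\mathcal P(L^{O(1)})$. By (2), it is not divisible by $x^p-1$ for some prime $p\le L^{O(1)}$. Since $P(1)=0$, this means that $\mu_p(P)=0$. Lemma 2.2 gives $\mu_1(P)\le L^{O(1)}$. Now use Lemma 2.1.

(1) ⇒ (2). Let $P\ne0$ be the value of a program of size $s$. Then $\deg P\le2^s$ and $\|P\|_1\le\prod_e(1+|c_e|)\le2^s$. By (1) and Lemma 3.1, $j=\mu_1(P)$ is at most $s^{O(1)}$. Write $P=(x-1)^jY$ with $Y\in\mathbb Z[x]$. Then
$$0<|Y(1)|=|P^{(j)}(1)|/j!\le2^{s(j+1)}.$$
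If $x^p-1$ divides $P$, then $\Phi_p$ divides $Y$, and so $p=\Phi_p(1)$ divides $Y(1)$. This can happen for at most $s(j+1)$ primes. One of the first $s(j+1)+1$ primes therefore satisfies (2). ∎

To treat bounds in the number of states, we express a very high power of $1-x$ by a small permanent.

**LEMMA 3.2.** *Let $d\ge2$ and $K=2^{d^2}-1$. Then $(1-x)^K$ is the permanent of a matrix of order $2^{O(d)}$ whose entries are rational numbers or powers of $x$.*

**PROOF.** Put $D=2^d$ and $[X]_j=X(X-1)\cdots(X-j+1)$. Let
$$\mathcal X=\{D^l-1:0\le l\le d\}\cup\{-aD^l:0\le a<D,\ 0\le l<d\}.$$
All integer arguments below are coded by $O(d^2)$ bits. Say that a function has a *representation of size $t$* if, on its domain, it is the sum over at most $t$ auxiliary bits of an arithmetic formula of size at most $t$ in the argument bits and the auxiliary bits.

An arbitrary table with $m$ entries has a formula of size $O(md^2)$. The indicator of an equation or inequality between sums of boundedly many arguments, possibly multiplied by powers of 2, has a formula of size $d^{O(1)}$.

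Let $t_l$ be the least size of a representation of
$$\psi_l(X,j)=[X]_j,\qquad X\in\mathcal X,\quad0\le j<D^l.$$
We have $\psi_0=1$. For $1\le l\le d$, put $M=D^{l-1}$ and write $j=aM+b$ with $0\le a<D$ and $0\le b<M$. Vandermonde's convolution gives
$$[X]_j=[X]_{aM}[X-aM]_b=[X]_{aM}\sum_{k+k'=b}\frac{b!}{k!\,k'!}\,[X]_k\,[-aM]_{k'}.\tag{3.1}$$
Moreover,
$$b!=(-1)^b[-1]_b,\qquad\frac1{k!}=\frac{[M-1]_{M-1-k}}{(M-1)!}.$$
The numbers $-1$, $-aM$ and $M-1$ belong to $\mathcal X$. So each term of (3.1) is the product of a constant, a sign, the table entry $[X]_{aM}$ and five values of $\psi_{l-1}$. The table has $D|\mathcal X|=2^{O(d)}$ entries.

Introduce auxiliary bits for $k,k'$ and for the arguments of these five values. Multiply by the indicators of the required relations, and give the five representations disjoint auxiliary bits. This shows that
$$t_l\le5t_{l-1}+2^{O(d)}.$$
Hence $t_d=2^{O(d)}$.

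Finally, $K\in\mathcal X$ and $\binom Kj=\psi_d(K,j)\psi_d(K,K-j)/K!$. Let $j_u$ be the binary digits of $j$. By Lemma 1.3,
$$\sum_{j=0}^K(-1)^j\binom Kj\prod_{u<d^2}(1-j_u+j_uy_u)$$
is a permanent of order $2^{O(d)}$. Substitute $y_u=x^{2^u}$. ∎

**THEOREM 3.3.** *Suppose that the depth of simple models with real transition probabilities is bounded by a polynomial in the number of states. Then the permanent of order $m$ is not the determinant of a matrix of order $m^{O(1)}$ with affine entries over $\mathbb C$.*

**PROOF.** Suppose that it is. By Lemmas 3.2 and 1.2, $(1-x)^K$ is then the value of a program with complex coefficients and $2^{O(d)}$ edges, where $K=2^{d^2}-1$.

Replace each vertex by two copies, carrying the real and imaginary parts. Replace each coefficient by its real $2\times2$ multiplication matrix, and keep only the real copies of the source and sink. This gives a real program with the same value. Lemma 3.1 now gives a simple model with $2^{O(d)}$ states and depth $2^{d^2}$. For large $d$ this contradicts the hypothesis. ∎

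## 4. Algorithm

In this section the model is a rational first-passage model. Vectors are indexed by $S_0$, and $\|\cdot\|$ denotes the maximum norm or its operator norm. For the analysis we fix a stationary $f^*\in\Pi(\infty)$.

Under any decision rule, each state has a path to 0 of length at most $n$ and probability at least $q_0^{-n}$. Hence
$$\|(I-Q_f)^{-1}\|\le T,\qquad\text{where }T=nq_0^n.$$
An ordinary first-passage problem, with expected total reward as its only criterion, is a linear program and can be solved in polynomial time.

**THEOREM 4.1.** *The sets $A_k^*(i)$ can be computed in time polynomial in $L$ and $k$.*

**PROOF.** Solve (1.1) at levels $1,\dots,k$, as in [16], using linear programming at each level. We need only bound the lengths of the numbers. We have
$$(I-Q_{f^*})M_l^*=R_l(\cdot,f^*).$$
Put $\Lambda=\det(q_0(I-Q_{f^*}))$. By Cramer's rule and induction, $\Lambda^lM_l^*$ is an integer vector. The same equation and the inequality $T(e^{1/(2T)}-1)\le1$ give, by induction,
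$$\|M_l^*\|\le l!\,(2^{L+1}T)^l.$$
So all the numbers have length polynomial in $L$ and $k$. ∎

**COROLLARY 4.1.** *Under Assumption B, the sets $A_\infty^*(i)$, and hence a moment optimal stationary policy, can be computed in deterministic time $\exp(O((\log L)^{1/\epsilon}))$.*

**PROOF.** Stop at the level given by Theorem 2.4(2). ∎

**COROLLARY 4.2.** *Suppose that, for each $\delta>0$, rational first-passage models satisfy $\kappa\le2^{L^\delta}$ for all large $L$. Then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$, or the permanent has no arithmetic formulas of polynomial size with constants $0,\pm1$.*

**PROOF.** By Theorems 4.1 and 3.1, symbolic determinant identity testing on inputs of length $m$ takes deterministic time $O(2^{m^\delta})$ for every $\delta>0$. Kabanets and Impagliazzo [11] proved that this implies the stated alternative. ∎

The second algorithm avoids the moments altogether. It evaluates the transforms at one point extremely close to 1. Put $\delta=1/(40T^4)$. Choose $s=L^{O(1)}$ so that every nonzero $P_{f,i,a}$ lies in $\mathcal P(s)$. Put
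$$x_0=1+2^{-2^t},$$
where $t>s$ is polynomial in $L$ and is so large that $|x^{-r(i,a)}-1|\le\delta$ for all $i,a$ and all $x\in[1,x_0]$. Let
$$\tilde Q_f=\operatorname{diag}(x^{-r(i,f(i))})Q_f.$$

**LEMMA 4.1.** *For $x\in[1,x_0]$, the matrix $U_f=(I-\tilde Q_f)^{-1}$ exists. It satisfies $U_f\ge I$ entrywise and $\|U_f\|\le2T$, and*
$$G_g-G_f=U_gH_f(\cdot,g).\tag{4.1}$$
*Each $H_f(i,a)$ is identically zero or has no zero in $(1,x_0]$. If $H_f\ge0$ at $x_0$, then $f\in\Pi(\infty)$, and $A_\infty^*(i)$ consists of the actions $a$ for which $H_f(i,a)$ vanishes at $x_0$.*

**PROOF.** Let $v=(I-Q_f)^{-1}\mathbf 1$. Since $\|\tilde Q_f-Q_f\|\le\delta$, we have $\tilde Q_fv\le v-\frac12\mathbf 1$. Thus $\sum_{j\ge0}\tilde Q_f^j\mathbf 1\le2v$, which proves the assertions about $U_f$. Subtracting the first-step equations gives $(I-\tilde Q_g)(G_g-G_f)=H_f(\cdot,g)$, and hence (4.1).

For $P\in\mathcal P(s)$, the polynomial $P(1+y)$ has integer coefficients and norm at most $2^{s+2^s}$. For $0<y<2^{-s-2^s}$, its lowest nonzero term exceeds the sum of the others in absolute value. So $P$ has no zero in $(1,x_0]$. By (2.1), neither has any nonzero $H_f(i,a)$.

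Lemma 2.1 now gives $H_{f^*}\ge0$ on $(1,x_0]$. By (4.1), $G_f\ge G_{f^*}$ there for every $f$. If $H_f\ge0$ at $x_0$, then $H_f\ge0$ on the whole interval, and (4.1) gives the reverse inequality. So $f$ and $f^*$ have the same moments. The last assertion follows from Lemma 2.1. ∎

From now on all functions are evaluated at $x_0$. Their values may have exponentially many digits, so we round them before using linear programming. The rounding idea is that of Tardos [20], and the elimination argument follows Ye [22]. The algorithm is as follows.

1. Compute $x_0$ and the numbers $x_0^{-r(i,a)}$ by repeated squaring. Choose any decision rule $f$.
2. Solve $B_fG_f=b_f$ and compute $H_f$. If $H_f\ge0$, stop.
3. Put $\lambda=-\min_{i,a}H_f(i,a)$ and $c(i,a)=H_f(i,a)/\lambda$. Let $\bar c(i,a)$ be $\min\{c(i,a),2T\}$, rounded down to a multiple of $\delta$.
4. Find a decision rule $g$ which minimizes, from every state, the expected total cost $\bar c$ under the original transition law $q$.
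5. Replace $f$ by $g$ and go to (2).

**THEOREM 4.2.** *For every rational first-passage model, the algorithm stops after at most $n|A|$ replacements. It finds a moment optimal stationary policy and all the sets $A_\infty^*(i)$, using $L^{O(1)}$ exact arithmetic operations and comparisons.*

**PROOF.** The output is correct by Lemma 4.1. Put $e(f)=\|G_f-G_{f^*}\|$. We first show that a replacement gives
$$e(g)\le e(f)/(4T).\tag{4.2}$$

For a decision rule $h$, write $c_h=c(\cdot,h)$ and $\bar c_h=\bar c(\cdot,h)$, and put
$$w_h=U_hc_h=(G_h-G_f)/\lambda,\qquad v_h=(I-Q_h)^{-1}\bar c_h.$$
Both $c$ and $\bar c$ are at least $-1$. Therefore
$$w_h\ge c_h+(1-2T)\mathbf 1,\qquad v_h\ge\bar c_h+(1-T)\mathbf 1.$$
Since $w_{f^*}\le0$ and $v_g\le v_f=0$, neither $f^*$ nor $g$ uses a pair with $c\ge2T$.

Also $\|U_h-(I-Q_h)^{-1}\|\le2T^2\delta$. So, for $h=f^*$ and for $h=g$,
$$\|w_h-v_h\|\le4T^3\delta+T\delta\le1/(8T).$$
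As $v_g\le v_{f^*}$, it follows that $0\le w_g-w_{f^*}\le\mathbf 1/(4T)$. That is, $e(g)\le\lambda/(4T)$.

Let $(i,a)$ attain the minimum in step (3), and let $h$ be $f$ altered to use $a$ at $i$. By (4.1),
$$G_{f^*}(i)\le G_h(i)\le G_f(i)-\lambda.$$
Hence $\lambda\le e(f)$, and (4.2) is proved.

Next, $G_f-G_{f^*}=U_fH_{f^*}(\cdot,f)$. So some state $i$ satisfies $H_{f^*}(i,f(i))\ge e(f)/(2T)$. Since $H_{f^*}\ge0$ and $U_h\ge I$, every rule $h$ with $h(i)=f(i)$ has $e(h)\ge e(f)/(2T)$. By (4.2), no later rule uses the pair $(i,f(i))$. Each replacement thus removes a pair permanently, and there are at most $n|A|$ replacements.

Steps (1) and (2) use polynomially many arithmetic operations. The rounding in step (3) takes $O(\log(T/\delta))$ comparisons per pair, by bisection, and produces numbers of polynomial length. So step (4) takes polynomial time. ∎

The operations in Theorem 4.2 are counted at unit cost, so this is not a polynomial bound on bit operations. By Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen [2], the computation can be simulated in polynomial time with an oracle for PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit. In particular, it can be carried out in polynomial space.
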